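# Flipping-based Policies under Chance Constraints: A Short Proof and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning often requires a system to remain safe for the next $T$ steps with probability at least $1-\alpha$. Shen, Jiang, Wachi, Hashimoto and Gros state that an optimal policy for this problem can be obtained by flipping a state-dependent coin between two actions. We give a short proof based on one classical identity, which writes an action distribution as an average of equally safe coin flips. The proof needs no compactness, continuity or convex geometry. It covers every $T$ and $\alpha$ when the transitions are atomless and the optimal flip is unique, as the wording of the original paper suggests. However, neither condition is among the theorem's listed assumptions, and **under those assumptions alone the theorem is false**. We give counterexamples showing that neither condition can be dropped for any $T\ge2$ and $0<\alpha<1$. For bounded rewards, both can be dropped when $T=1$ or $\alpha=0$, and in general $T+1$ actions per state suffice and can be necessary.

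## 1 Introduction

An agent with a limited risk budget can gain by randomizing between a cautious action and a profitable one. It is useful to know how many actions such a lottery needs, because this determines how a policy can be represented. The main result of Shen et al. [1, Theorem 2] addresses this question for chance-constrained Markov decision processes (CCMDPs). It attaches to each state an optimization problem over coin flips between two actions, and makes two claims:

- **(V)** The value of that problem is the optimal value of the CCMDP at that state.
- **(P)** Playing its solution at every state is an optimal policy.

**Related work.** Bounds on randomization are classical for constrained MDPs [2]. With $K$ expectation constraints, Ono et al. [3] mix $K+1$ controllers using Carathéodory's theorem. Feinberg, Jaśkiewicz and Nowak [4] obtain $K+1$ actions per state from the geometry of occupancy measures. Two-point optima can also be derived from the extreme points of moment sets [5]. The proof in [1] combines a finite-support theorem for moment problems, an auxiliary optimization over risk levels, a supporting hyperplane and Carathéodory's theorem.

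We replace these four steps by the decomposition of a centered distribution into centered two-point distributions. That identity is not ours. It is familiar from the Skorokhod embedding [6], is displayed in [7], and has variants studied in [8]. The idea of changing a policy at a single state comes from [1, Appendix B]. Constraints are known to break Bellman's principle in other models [9, 10], and our counterexamples are in that spirit. Recent work on chance constraints lets policies use more than the current state [11, 12]. We keep the stationary policies of [1].

**Contributions.** We apply the two-point identity to the optimal policy itself. Almost every flip in the resulting average is optimal, so a unique optimal flip must equal the optimal action distribution. The complete proof is in Appendices B and C and uses only integration and the Markov property. The rest of the paper determines what happens outside its hypotheses, as summarized in Table 1.

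| Setting | (V) | (P) | Some flipping-based policy is optimal | Theorems |
|---|---|---|---|---|
| Atomless, unique solutions, any $T,\alpha$ | true | true | true | 2 |
| $T=1$ or $\alpha=0$ | true | true† | true† | 2, 3 |
| Atomless, ties allowed, $T=2$ | true | can fail | true† | 2, 3, 5 |
| Atomless, ties allowed, $T\ge3$ | true | can fail | can fail | 2, 5 |
| Finite, unique solutions, $T\ge2$ | can fail | can fail | can fail | 5 |

*Table 1: Summary of results. The last three rows have $0<\alpha<1$. Entries marked † use Assumption 2, which holds for bounded rewards.*

## 2 Preliminaries: Markov Decision Process

The state set $\mathcal S$ and action set $\mathcal A$ are Borel subsets of Euclidean spaces, possibly discrete. The reward $r(s,a)$ and transition kernel $\mathcal T(\cdot\mid s,a)$ are Borel, and the discount factor is $\gamma\in(0,1)$. Let $M(\mathcal A)$ denote the probability measures on $\mathcal A$. A *policy* is a Borel kernel $s\mapsto\pi_s\in M(\mathcal A)$, used at every time step. Put
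$$
V^\pi(s)=\mathbb E^\pi_s\sum_{k\ge0}\gamma^k r(s_k,a_k),\qquad
Q^\pi(s,a)=r(s,a)+\gamma\int V^\pi(s')\,\mathcal T(ds'\mid s,a).
$$
We take values to be well defined, in the sense that $\mathbb E^\pi_s\sum_k\gamma^k|r(s_k,a_k)|<\infty$ for all $\pi$ and $s$.

For a function $F(s,a)$, write $F(s,\mu)=\int F(s,a)\,\mu(da)$. Thus $V^\pi(s)=Q^\pi(s,\pi_s)$.

A *flip* is a distribution $\nu_z=w\delta_a+(1-w)\delta_b$, where $z=(a,b,w)\in\mathcal A^2\times[0,1]$. A policy is *flipping-based* if every $\pi_s$ is a flip.

## 3 Flipping-based Policy with Chance Constraints

Fix a Borel safe set $\mathbb S\subseteq\mathcal S$, a horizon $T\ge1$ and a risk level $\alpha\in[0,1)$. Let $P_t^\pi(s,a)$ be the probability that $s_1,\dots,s_t\in\mathbb S$ when we start at $s$, play $a$ and then follow $\pi$. With $p_0^\pi=1$, we have
$$
P_t^\pi(s,a)=\int_{\mathbb S}p_{t-1}^\pi(s')\,\mathcal T(ds'\mid s,a),\qquad p_t^\pi(s):=P_t^\pi(s,\pi_s).\tag{1}
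$$
The function $P_1=P_1^\pi$ does not depend on $\pi$. The control problem is
$$
\max_\pi\ V^\pi\quad\text{s.t.}\quad p_T^\pi(s)\ge1-\alpha\ \text{ for all }s\in\mathbb D.\tag{CCRL}
$$
Here $\mathbb D$ is either $\mathbb S$ or $\mathcal S$ (see Remark 1). A feasible policy is *optimal* if it maximizes the value at every state. As in [1], we suppose that an optimal policy $\pi^\star$ is given. Write $V^\star,Q^\star,p_t^\star$ for its associated functions, and let $\mathbb P^\star=P_T^{\pi^\star}$.

At each state $s$, consider the problem
$$
\max_{\mu\in M(\mathcal A)}\ Q^\star(s,\mu)\quad\text{s.t.}\quad \mathbb P^\star(s,\mu)\ge1-\alpha\ \text{ if }s\in\mathbb D,\tag{PMO}
$$
and its restriction to flips,
$$
\max_{\nu\text{ a flip}}\ Q^\star(s,\nu)\quad\text{s.t.}\quad \mathbb P^\star(s,\nu)\ge1-\alpha\ \text{ if }s\in\mathbb D.\tag{FPO}
$$
A policy is *greedy* if it plays a solution of FPO at every state. Uniqueness of a solution always refers to the distribution, not to the triple $(a,b,w)$.

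**Remark 1.** In [1], CCRL constrains only safe states, while the constraint of FPO is written at all states. These must be matched, since at an absorbing unsafe state the latter constraint cannot be met. Taking $\mathbb D=\mathbb S$ keeps CCRL as printed, and taking $\mathbb D=\mathcal S$ keeps FPO as printed. All our theorems hold for both choices.

Call a Borel set $N$ *negligible* if $\mathcal T(N\mid s,a)=0$ for all $(s,a)$. Almost surely, such a set is not visited after time $0$. Hence
$$
\sigma=\pi\text{ outside a negligible set}\quad\Longrightarrow\quad Q^\sigma=Q^\pi\ \text{ and }\ P_T^\sigma=P_T^\pi.\tag{2}
$$

**Assumption 1.** At least one of the following holds.

- (a) The transitions are atomless, that is, every single state is negligible.
- (b) $T=1$ or $\alpha=0$.

Transitions with Lebesgue densities satisfy (a), and then every Lebesgue-null Borel set is negligible. The model of [1] is written with transition densities, but it also expressly allows discrete state sets.

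We begin with the Bellman equation.

**Theorem 1.** *Under Assumption 1, the value of PMO is $V^\star(s)$ at every state $s$, and $\pi_s^\star$ attains it.*

A better distribution could be substituted at the single state $s$, and Assumption 1 keeps the resulting policy feasible. See Appendix B for the proof. The main theorem follows.

**Theorem 2.** *Suppose that Assumption 1 holds.*

1. *At every state $s$, FPO attains its maximum, and the maximum equals $V^\star(s)$. Moreover, $\pi_s^\star$ is a mixture of solutions of FPO.*
2. *If the solution is unique at every state, these solutions form an optimal policy, namely $\pi^\star$. More generally, if the solution is unique outside a negligible set, then every greedy policy is optimal.*

The idea is to write $\pi_s^\star$ as an average of flips that are exactly as safe as $\pi_s^\star$. Their values average to $V^\star(s)$, and by Theorem 1 none exceeds it. So almost all of them attain it. See Appendix C for the proof.

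## 4 Extensions

### 4.1 Problems with Several Solutions

When FPO has ties, a greedy policy can differ from $\pi^\star$ at every step. Comparing their values then requires a tail condition.

**Assumption 2.** For all policies $\pi,\sigma$ and all states $s$, the numbers $\gamma^n\mathbb E_s^\sigma|V^\pi(s_n)|$ are finite and tend to $0$.

This is automatic when $r$ is bounded.

**Theorem 3.** *Under Assumption 1, a greedy policy exists. Suppose that Assumption 2 also holds. If $T=1$ or $\alpha=0$, every greedy policy is optimal. If $T=2$, at least one greedy policy is optimal.*

In the first case, feasibility can be checked one state at a time. In the second, we break ties so that one-step safety does not decrease. See Appendix D for the proof.

**Remark 2.** The standard example of postponing a reward forever shows that a tail condition is needed. Take $\mathcal S=\mathbb S=[0,\infty)$, $\mathcal A=\{0,1\}$, $r(s,a)=as$ and $s^+=(1-a)s/\gamma$. Then $Q^\star(s,a)=V^\star(s)=s$. Always playing $0$ is greedy and earns nothing.

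### 4.2 General Transitions and Horizons

The next result needs neither Assumption 1 nor the existence of an optimal policy.

**Theorem 4.** *Under Assumption 2, for every policy $\pi$ there is a policy $\sigma$ using at most $T+1$ actions at each state such that $p_T^\sigma=p_T^\pi$ and $V^\sigma\ge V^\pi$ everywhere. In particular, if $\pi$ is optimal, so is $\sigma$.*

A decision can occupy any of the $T$ positions in a safety window. We therefore preserve all of $p_1^\pi,\dots,p_T^\pi$, applying the two-point identity once for each. See Appendix E for the proof.

## 5 Counterexamples

### 5.1 Numerical Example

Let $T=2$ and $\alpha=3/4$. There are five states $y,x,d,o,u$, and only $u$ is unsafe. There are three actions. At every state, action 3 pays $1$ and the other two pay $0$.

From $y$, the system moves to $x$ or $u$ with equal probability. From $d$, it moves to $u$ with probability $3/4$ and otherwise to $o$. From $u$ and $o$, it moves to $o$. The action affects the transition only at $x$:

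| Action $a$ | to $u$ | to $d$ | to $o$ | $P_1(x,a)$ | $P_2(x,a)$ |
|---|---|---|---|---|---|
| 1 | 4/12 | 8/12 | 0 | 8/12 | 2/12 |
| 2 | 7/12 | 0 | 5/12 | 5/12 | 5/12 |
| 3 | 7/12 | 4/12 | 1/12 | 5/12 | 2/12 |

Let $\mu=\pi_x$. The constraint at $x$ says $\mu_2\ge1/3$, and the constraint at $y$ says $\mu_1\ge1/3$. All other constraints hold automatically. The optimal policy therefore plays $(1/3,1/3,1/3)$ at $x$, which is not a flip.

Problem FPO at $x$ sees only the constraint $\mu_2\ge1/3$ and returns $(0,1/3,2/3)$. This solution has value $V^\star(x)+1/3$ and violates the constraint at $y$.

The example locates the gap in [1, Appendix B]. There, a policy modified at one state is declared feasible after the constraint has been checked at that state only.

### 5.2 All Horizons and Risk Levels

The assumptions listed in [1, Theorem 2] are as follows. The set $\mathcal A$ is compact and $r$ is uniformly continuous. The next state is a uniformly continuous function of the state, the action and a noise variable with a density. The safe set is $\{g\le0\}$ for a uniformly continuous $g$, and the event $\max_{1\le i\le T}g(s_i)=0$ has probability zero from every state–action pair.

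**Theorem 5.** *For every $T\ge2$ and $\alpha,\gamma\in(0,1)$, there are two CCMDPs that satisfy these assumptions, have optimal policies, and have the following properties.*

1. *The first is finite, and FPO has a unique solution at every state. At one safe state, the value of FPO exceeds $V^\star$ and every optimal policy uses $T+1$ actions. The greedy policy is infeasible.*
2. *The second has Lebesgue transition densities and an infeasible greedy policy. If $T\ge3$, it has no feasible flipping-based policy at all.*

A chain of predecessor states turns the single chance constraint into $T$ independent constraints on one decision. See Appendix F for the proof. Part 1 also shows that the bound in Theorem 4 is sharp.

## 6 Conclusions

The flipping theorem follows from a change of policy at one state and an average of two-point distributions. For $T\ge2$ and $0<\alpha<1$, it holds with atomless transitions and unique solutions, and it can fail if either condition is removed. For general models with bounded rewards, the correct number of actions is $T+1$.

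# Appendix

## A Limitations

We do not prove [1, Theorem 2] under its listed assumptions alone, because Theorem 5 refutes that statement. Like [1], Theorems 1–3 presuppose a policy that is optimal at all states simultaneously. We make no claim about the approximation results, algorithms or experiments of [1].

## B Proof of Theorem 1

**Lemma 1.** *Let $\sigma$ agree with a policy $\pi$ except that $\sigma_s=\mu$ at one state $s$. Then $Q^\pi(s,\mu)$ is a convex combination of $V^\sigma(s)$ and $V^\pi(s)$.*

*Proof.* Start at $s$, and let $\tau\in\{1,2,\dots,\infty\}$ be the first return time. Before $\tau$, following $\sigma$ is the same as playing $\mu$ once and then following $\pi$. Put $R=\mathbb E_s^\sigma\sum_{k<\tau}\gamma^kr(s_k,a_k)$ and $\lambda=\mathbb E_s^\sigma\gamma^\tau\in[0,\gamma]$. The Markov property gives
$$
V^\sigma(s)=R+\lambda V^\sigma(s),\qquad Q^\pi(s,\mu)=R+\lambda V^\pi(s).
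$$
The same decomposition with $|r|$ shows that $Q^\pi(s,\mu)$ converges absolutely. Eliminating $R$ gives $Q^\pi(s,\mu)=(1-\lambda)V^\sigma(s)+\lambda V^\pi(s)$. ∎

*Proof of Theorem 1.* The distribution $\pi_s^\star$ is feasible for PMO and has value $V^\star(s)$. Let $\mu$ be any feasible distribution, and let $\sigma$ agree with $\pi^\star$ except that $\sigma_s=\mu$. We claim that $\sigma$ is feasible.

Under Assumption 1(a), this follows from (2), which gives $P_T^\sigma=\mathbb P^\star$.

Under Assumption 1(b), it follows from the two facts
$$
\mathbb P^\star=P_1,\qquad\quad \pi\text{ is feasible}\iff P_1(s',\pi_{s'})\ge1-\alpha\ \text{ for all }s'\in\mathbb D.\tag{3}
$$
For $T=1$ these hold by definition. For $\alpha=0$, feasibility implies $p_1^\pi=1$ on $\mathbb D$. Conversely, if $p_1^\pi=1$ on $\mathbb D\supseteq\mathbb S$, induction in (1) gives $P_t^\pi=P_1$ for every $t$. This proves (3).

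Since $\sigma$ is feasible, $V^\sigma(s)\le V^\star(s)$. Lemma 1 now gives $Q^\star(s,\mu)\le V^\star(s)$. ∎

## C Proof of Theorem 2

**Lemma 2** (two-point identity; cf. [6, 7]). *Let $\mu$ be a probability measure on a Borel set $X$, and let $c:X\to\mathbb R$ be bounded and Borel. Then $\mu=\int\nu_z\,\Lambda(dz)$ for a probability measure $\Lambda$ on $X^2\times[0,1]$ such that $\int c\,d\nu_z=\int c\,d\mu$ for $\Lambda$-almost every $z$.*

*Proof.* Subtract a constant so that $\int c\,d\mu=0$, and put
$$
m=\int_{c>0}c\,d\mu=-\int_{c\le0}c\,d\mu.
$$
If $m=0$, then $c=0$ almost everywhere, and $\mu=\int\delta_a\,\mu(da)$ is the required mixture. Otherwise,
$$
\mu=\frac1m\int_{c(a)>0}\int_{c(b)\le0}\big[c(a)\,\delta_b-c(b)\,\delta_a\big]\,\mu(db)\,\mu(da).\tag{4}
$$
Indeed, the first term contributes the restriction of $\mu$ to $\{c\le0\}$, and the second contributes its restriction to $\{c>0\}$.

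The bracket is a nonnegative measure on two points. It has mass $c(a)-c(b)>0$ and integrates $c$ to zero. Dividing it by its mass gives a flip, and (4) mixes these flips with weights $m^{-1}(c(a)-c(b))\,\mu(db)\,\mu(da)$. The weights have total mass one, as we see by evaluating (4) on $X$. ∎

*Proof of Theorem 2.* Apply Lemma 2 with $\mu=\pi_s^\star$ and $c=\mathbb P^\star(s,\cdot)$, obtaining $\pi_s^\star=\int\nu_z\,\Lambda_s(dz)$. Almost every $\nu_z$ satisfies $\mathbb P^\star(s,\nu_z)=p_T^\star(s)$ and is therefore feasible for FPO. By Theorem 1, no feasible flip has value above $V^\star(s)$. On the other hand,
$$
\int Q^\star(s,\nu_z)\,\Lambda_s(dz)=Q^\star(s,\pi_s^\star)=V^\star(s).
$$
So almost every $\nu_z$ has value exactly $V^\star(s)$ and solves FPO. This proves part 1.

If the solution at $s$ is unique, almost every $\nu_z$ equals it, and hence so does their average $\pi_s^\star$. If uniqueness holds outside a negligible set, any greedy policy $\sigma$ therefore agrees with $\pi^\star$ outside that set. By (2), we have $p_T^\sigma(s)=\mathbb P^\star(s,\sigma_s)\ge1-\alpha$ on $\mathbb D$, and $V^\sigma(s)=Q^\star(s,\sigma_s)=V^\star(s)$ everywhere. This proves part 2. ∎

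## D Proof of Theorem 3

The extensions use one outside result, solely to make choices measurably.

**Selection theorem** (Blackwell and Ryll-Nardzewski [13]). *Let $X,Y$ be Borel subsets of Euclidean spaces, and let $x\mapsto\Lambda_x$ be a Borel probability kernel from $X$ to $Y$. Suppose that $G\subseteq X\times Y$ is Borel and $\Lambda_x\{y:(x,y)\in G\}>0$ for every $x$. Then $G$ contains the graph of a Borel map $X\to Y$.*

The mixing measure in Lemma 2 is given by explicit integrals. It is therefore a Borel kernel in $s$ whenever $\mu$ is a Borel kernel and $c$ is jointly Borel.

We also use the usual policy improvement argument.

**Lemma 3.** *Under Assumption 2, if $Q^\pi(s,\sigma_s)\ge V^\pi(s)$ for all $s$, then $V^\sigma\ge V^\pi$.*

*Proof.* Iterating the hypothesis gives
$$
V^\pi(s)\le\mathbb E_s^\sigma\sum_{k<n}\gamma^kr(s_k,a_k)+\gamma^n\,\mathbb E_s^\sigma V^\pi(s_n).
$$
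Let $n\to\infty$. ∎

*Proof of Theorem 3.* Take $\Lambda_s$ from Appendix C. Let $G$ be the Borel set of pairs $(s,z)$ satisfying
$$
\mathbb P^\star(s,\nu_z)=p_T^\star(s),\qquad Q^\star(s,\nu_z)=V^\star(s),\qquad P_1(s,\nu_z)\ge p_1^\star(s).
$$
The first two conditions hold $\Lambda_s$-almost surely. The third holds with positive probability, because its two sides have the same $\Lambda_s$-average. The selection theorem therefore gives a greedy policy $\sigma$ with $p_1^\sigma\ge p_1^\star$.

Now suppose that Assumption 2 holds. By Theorem 2 and Lemma 3, every greedy policy has value at least $V^\star$, so only feasibility remains.

If $T=1$ or $\alpha=0$, every greedy policy is feasible by (3). If $T=2$, the inequality $p_1^\sigma\ge p_1^\star$ and (1) give $P_2^\sigma\ge\mathbb P^\star$. Hence $p_2^\sigma(s)\ge\mathbb P^\star(s,\sigma_s)=p_2^\star(s)$, and $\sigma$ is feasible. ∎

## E Proof of Theorem 4

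*Finitely many actions.* Put $Z_0=\mathcal A$ and $Z_t=Z_{t-1}^2\times[0,1]$. Each $z\in Z_t$ describes a distribution on at most $2^t$ actions, through $\nu_a=\delta_a$ and $\nu_{(z',z'',w)}=w\nu_{z'}+(1-w)\nu_{z''}$.

Start with $\Lambda_s^0=\pi_s$. For $t=1,\dots,T$, obtain $\Lambda_s^t$ by applying Lemma 2 to $\Lambda_s^{t-1}$ and the function $z\mapsto P_t^\pi(s,\nu_z)$. By induction, $\pi_s=\int\nu_z\,\Lambda_s^t(dz)$, and almost every $z$ satisfies
$$
P_j^\pi(s,\nu_z)=p_j^\pi(s),\qquad j=1,\dots,t.\tag{5}
$$
The earlier equalities survive each step because a $\Lambda_s^{t-1}$-null set is null for almost every flip in the decomposition of $\Lambda_s^{t-1}$.

The $\Lambda_s^T$-average of $Q^\pi(s,\nu_z)$ is $V^\pi(s)$. The selection theorem thus gives a distribution $\sigma_s=\sum_{i=1}^{2^T}w_i\delta_{a_i}$, with $w_i$ and $a_i$ Borel in $s$, that satisfies (5) for $t=T$ and has $Q^\pi(s,\sigma_s)\ge V^\pi(s)$.

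*At most $T+1$ actions.* We use the elimination step from the usual proof of Carathéodory's theorem. If more than $T+1$ weights are positive, there is a nonzero vector $v$ supported on their indices such that
$$
\sum_iv_i=0,\qquad\sum_iv_iP_j^\pi(s,a_i)=0\quad(j=1,\dots,T).
$$
Choose its sign so that $\sum_iv_iQ^\pi(s,a_i)\ge0$. Since $v$ has a negative entry, we can move $w$ in direction $v$ until a positive weight first vanishes. This preserves (5) and does not lower $Q^\pi(s,\sigma_s)$.

After at most $2^T$ repetitions, at most $T+1$ weights are positive. Finding $v$ by Gaussian elimination with a fixed pivot rule makes each step Borel in $s$.

*Safety and value.* If $p_{t-1}^\sigma=p_{t-1}^\pi$ for some $t\le T$, then $P_t^\sigma=P_t^\pi$ by (1), and so $p_t^\sigma=p_t^\pi$ by (5). Induction gives $p_T^\sigma=p_T^\pi$, and Lemma 3 gives $V^\sigma\ge V^\pi$. ∎

## F Proof of Theorem 5

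*Common construction.* Let $\rho=(1-\alpha)^{1/T}$ and $n\in\{T,T+1\}$. The actions are $1,\dots,n$, and $r(s,a)=\mathbf 1\{a=T+1\}$. The states are
$$
x=y_0,\ y_1,\dots,y_{T-1},\qquad d_1,\dots,d_{T-1},\qquad o,\qquad u.
$$
Only $u$ is unsafe. Away from $x$, transitions do not depend on the action:

- For $j\ge1$, state $y_j$ moves to $y_{j-1}$ with probability $\rho$ and otherwise to $u$.
- For $j\ge2$, state $d_j$ moves to $d_{j-1}$.
- State $d_1$ moves to $u$ with probability $\alpha$ and otherwise to $o$.
- States $u$ and $o$ move to $o$.

For $t=1,\dots,T$, put
$$
\beta_t=\beta_t(a)=\rho^t+\varepsilon\big(\mathbf 1\{a=t\}-1/n\big).
$$
Under action $a$, state $x$ moves to $u$, to $d_j$ and to $o$ with respective probabilities
$$
1-\beta_1,\qquad\frac{\beta_j-\beta_{j+1}}{\alpha},\qquad\beta_1-\frac{\beta_1-\beta_T}{\alpha}.
$$
These sum to one. At $\varepsilon=0$ they equal $1-\rho$, $\rho^j(1-\rho)/\alpha$ and $\rho^T(1-\rho)/\alpha$. We may therefore fix $\varepsilon>0$ small enough that they are all positive.

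A trajectory that enters $d_j$ at time $1$ reaches $u$ at time $j+1$ with probability $\alpha$, and otherwise stays safe. Telescoping gives $P_t^\pi(x,a)=\beta_t(a)$ for every $\pi$. With $\mu=\pi_x$, it follows that
$$
p_T^\pi(y_{T-t})=\rho^{T-t}p_t^\pi(x)=1-\alpha+\varepsilon\rho^{T-t}(\mu_t-1/n),\qquad t=1,\dots,T.\tag{6}
$$
The constraint holds automatically at $d_j$, $o$ and $u$. Thus a policy is feasible exactly when $\mu_t\ge1/n$ for $t=1,\dots,T$.

*Part 1.* Take $n=T+1$. Feasibility forces $\mu_n\le1/n$, with equality only for the uniform distribution. The state $x$ is visited at most once, and the policy does not affect whether or when this happens. Hence the unique optimal policy is uniform on all $T+1$ actions at $x$ and plays $n$ elsewhere.

All successors of $x$ have optimal value $1/(1-\gamma)$. So at every state, $Q^\star(s,a)$ is $\mathbf 1\{a=n\}$ plus a term that does not depend on $a$. Away from $x$, the unique solution of FPO is $\delta_n$.

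At $x$, FPO maximizes the probability of action $n$, subject only to action $T$ having probability at least $1/n$. Its unique solution is $\frac1n\delta_T+\frac Tn\delta_n$, with value
$$
V^\star(x)+\frac{T-1}{T+1}.
$$
This solution never plays action 1, so the greedy policy is infeasible.

*Part 2.* Take $n=T$. Then $r=0$, so every feasible policy is optimal. Add a state coordinate $\xi\in(0,1]$ that evolves by $\xi^+=\xi U$, where $U$ is independent and uniform on $(0,1]$. Number the original states, and identify $(i,\xi)$ with $2i+\xi\in\mathbb R$. All transition laws then have Lebesgue densities.

Put
$$
h_t(\xi)=\pi_{(x,\xi)}(\{t\})-\frac1T,\qquad (Hh)(\xi)=\frac1\xi\int_0^\xi h(\eta)\,d\eta.
$$
Equation (6) becomes
$$
p_T^\pi(y_{T-t},\xi)=1-\alpha+\varepsilon\rho^{T-t}(H^{T-t}h_t)(\xi).
$$
The policy that is uniform everywhere is feasible, and we take it as $\pi^\star$.

Every feasible policy has $H^{T-t}h_t\ge0$, and hence $H^Th_t\ge0$, for each $t$. Since $\sum_th_t=0$, this forces $H^Th_t=0$. By Lebesgue's differentiation theorem, $H$ is injective on bounded functions modulo null sets. Therefore $h_t=0$ almost everywhere. Every feasible policy thus uses all $T$ actions at almost every state $(x,\xi)$, which excludes flipping-based policies when $T\ge3$.

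For every $T\ge2$, the same conclusion shows that always playing action $T$ is infeasible. This policy is nevertheless greedy. Indeed, $Q^\star=0$ and $\mathbb P^\star((x,\xi),T)=\beta_T(T)>1-\alpha$, while at all other states $\mathbb P^\star\ge1-\alpha$ for every action.

*The assumptions of [1].* Represent the actions and the original states by integers. Take $g=1$ on unsafe states and $g=-1$ elsewhere, so that $\max_i g(s_i)$ is never zero.

To generate a transition, independently draw a successor for every original state–action pair. This gives a random table with finitely many possible values. Encode its $j$-th value by a uniform point of $[2j,2j+1]$, and in Part 2 append the coordinate $U$. This noise has a density. The next-state map reads the table and, in Part 2, multiplies $\xi$ by $U$.

This map, $r$ and $g$ are Lipschitz on each of finitely many positively separated pieces, so they are uniformly continuous. The functions $Q^\star$ and $\mathbb P^\star$ are locally constant in both examples, so they also have the regularity used in [1]. ∎

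**Remark 3.** One might instead read the constraint of [1] as conditioning on the event $\{s_k\in\mathbb S\}$ from a fixed initial state. The finite example still applies if we make $u$ absorbing and start at $y_{T-1}$. For $k<T$ that event is $\{s_k=y_{T-1-k}\}$, and for $k\ge T$ the constraint is automatic. Feasibility is again described by (6), and optimality again requires $T+1$ actions at $x$.
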